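# How Many Goals Can One Tangent-Invariant Bilinear Koopman Model Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

A tangent-invariant Koopman model reproduces a fitted plant linearization at an equilibrium. It can certify a controller there only if its latent linearization is also stabilizable. We ask how large one bilinear model must be to have both properties at $k$ equilibria, when its encoder and matrices may be chosen freely. Consider $n$ states, distinct holding inputs, and stabilizable fits with invertible state matrices and full-column-rank input matrices. We prove that the least latent dimension lies between $n+\Lambda$ and $\Lambda+(11n+20)k$, where $\Lambda$ is the value of an explicit semidefinite program. Matching alone needs fewer than $(n+1)k$ coordinates, but stabilizability can require exponentially many. For a single-input branch of equilibria with one unstable eigenvalue $\lambda(u)>1$, we prove a dichotomy. Either the dimension is $O(k)$ at every positive fit tolerance, or its worst case over goal sets is exponential in $k$ at every small tolerance. A holomorphic extension property of the polar plot of $\lambda$ decides which case occurs. For the inverted pendulum, we determine the exact sampling period at which the growth changes.

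**Keywords:** Koopman operator, bilinear models, stability certificates, latent dimension

## 1 Introduction

A robot that visits several postures would ideally use one learned model for all of them. Abuduweili and Liu (2026) showed that latent stability transfers to the plant when the model is *tangent-invariant*, meaning that it reproduces the plant's linearization on the tangent space of the embedding. They also showed that a model with a linear input term cannot match two different controllable linearizations. For several goals they therefore use a bilinear model and check the matching equations numerically.

Their LQR guarantee has a second requirement. The latent modes transverse to the tangent space are uncontrollable, so they must be stable. At one goal these modes can be assigned freely. At several goals they are coupled, because one matrix, affine in the input, produces all of them.

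How many latent coordinates does this coupling cost? Consider sixteen goals of a scalar plant, held by the inputs $1,\dots,16$. If the linearized multipliers alternate between $1/2$ and $1/3$, fewer than $500$ coordinates suffice. If they alternate between $2$ and $3$, the matching equations can be solved with $31$ coordinates. Yet every matched model that is stabilizable at all sixteen goals has more than two million (Section 6).

We determine the least dimension up to an additive $O(nk)$, for any number of inputs and unstable modes, under the nondegeneracy conditions of Assumption 2 (Theorem 3). Up to this error it depends only on the holding inputs and the eigenvalues of the fits. We then study plants with one unstable mode. Independent errors in that eigenvalue limit a model of dimension $N$ to $O((\log N)^m)$ goals, where $m$ is the number of inputs (Corollary 4). For one input, we characterize when small, deliberate changes to the fits give linear growth (Theorem 6).

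## 2 Related Work

**Koopman models across operating points.** Lifted linear and bilinear predictors are widely used for control (Korda and Mezić, 2018; Bruder et al., 2021). Shang et al. (2026) characterize the plants with exact linear embeddings and study the stabilizability of those embeddings. Katayama and Susuki (2026) show that an exact bilinear embedding of a control-affine system requires a finite-dimensional Lie algebra. Both concern exactness on a whole domain. Wang and Rugh (1987) characterize the families of linearizations that some nonlinear system realizes. The closest work is the multi-goal appendix of Abuduweili and Liu (2026), from which we take the matching equations and the transverse stability condition. It gives no existence theorem or dimension bound for bilinear models, and we know of none elsewhere for this problem.

**Spectra, traces, and quadrature.** Our lower bound adapts the classical observation that powers of a Pisot number are close to integers (Salem, 1963), with low-degree polynomials in place of integers. Trace conditions also govern the nonnegative inverse eigenvalue problem when extra states are allowed (Boyle and Handelman, 1991), and Kim et al. (2000) use polynomial matrices there. Our construction uses Whitehead's identity and linearization in the manner of Higman (1940). Lemma 8 is a real, interior-point variant of the equal-weight quadrature bounds of Kane (2015) and Gilboa and Peled (2017). Theorem 6 draws on the idea that moment conditions decide whether a real curve bounds a complex one (Wermer, 1958).

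## 3 Background and Problem Setup

The plant is $x^+=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A *goal* is an equilibrium $(x_i,u_i)$, and $u_i$ is its *holding input*. We are given $k\ge2$ goals with distinct states. Each has a *fit* $(A_i,B_i)$, which may be the true pair of Jacobians or an estimate. A matrix is *Schur* if its eigenvalues lie in the open unit disc $\mathbb D$.

**Bilinear Koopman model.** A model of dimension $N$ consists of a differentiable encoder $\Phi(x)=[x;\Psi(x)]\in\mathbb R^N$ and real latent dynamics
$$z^+=A(u)z+Bu+c,\qquad A(u)=A+\sum_{j=1}^m u^{(j)}\mathsf N_j .$$
Shifting one goal and its encoding to the origin removes the offset from a model that fixes that goal. Write $z_i=\Phi(x_i)$, $J_i=D\Phi(x_i)$, and $B_i^z=B+[\mathsf N_1z_i\ \cdots\ \mathsf N_mz_i]$.

**Definition 1 (Matched and certifiable models).** The model is *matched*, or tangent-invariant with respect to the fits, if for every $i$
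$$A(u_i)z_i+Bu_i+c=z_i,\qquad A(u_i)J_i=J_iA_i,\qquad B_i^z=J_iB_i. \tag{1}$$
It is *certifiable* if, in addition, every pair $(A(u_i),B_i^z)$ is stabilizable. The least dimension of a certifiable model is $N^*$.

**Transverse modes.** Under (1), $\operatorname{range}J_i$ is invariant under $A(u_i)$ and contains $\operatorname{range}B_i^z$. We call the $N-n$ eigenvalues of the induced map on $\mathbb R^N/\operatorname{range}J_i$ *transverse*. By block triangularity, a matched model is certifiable exactly when the fits are stabilizable and all transverse eigenvalues lie in $\mathbb D$. With positive definite physical state and input weights, the latent LQR gain $K_i$ then gives $K_iJ_i$ equal to the LQR gain of the fit (Abuduweili and Liu, 2026).

**Assumption 2 (Nondegenerate goals).** The holding inputs are distinct. Each $A_i$ is invertible, each $B_i$ has full column rank, and each $(A_i,B_i)$ is stabilizable.

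Invertibility holds for the Jacobians of a sampled flow. Distinct inputs are nearly necessary. If $u_i=u_l$ for $l\ne i$, then $A(u_i)$ fixes $z_i-z_l\ne0$, so certifiability forces $1$ to be an eigenvalue of $A_i$.

## 4 How Large Must the Latent Space Be?

The function $\operatorname{tr}A(u)^p$ is a polynomial in $u$ of degree at most $p$, however large $N$ is. At a goal it equals $\operatorname{tr}A_i^p$ plus a sum of $N-n$ terms, each of modulus less than one in a certifiable model. The following program records this constraint for all powers together.

Let $d\le k-1$ be the least degree at which polynomials interpolate arbitrary values on $u_1,\dots,u_k$. Let $\operatorname{Toep}(\sigma_0,\dots,\sigma_d)$ be the symmetric Toeplitz matrix with the given first row. Define $\Lambda$ as the infimum of the numbers $L$ for which there are real polynomials $T_1,\dots,T_d$, with $\deg T_p\le p$, satisfying
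$$\operatorname{Toep}\bigl(L,\ T_1(u_i)-\operatorname{tr}A_i,\ \dots,\ T_d(u_i)-\operatorname{tr}A_i^d\bigr)\succeq0,\qquad i=1,\dots,k. \tag{2}$$
This is a semidefinite program.

**Theorem 3 (Least latent dimension).** *Under Assumption 2, a certifiable model exists, and*
$$n+\Lambda\le N^*\le\Lambda+(11n+20)k .$$

Thus a convex problem determines, up to $O(nk)$, the outcome of a search over all encoders and model matrices. The proof is in Appendix A.

For simpler estimates, put
$$D_p=\min_{\deg T\le p}\ \max_i\,|T(u_i)-\operatorname{tr}A_i^p| .$$
The $2\times2$ principal minors in (2) and diagonal dominance give
$$\max_pD_p\le\Lambda\le2\sum_{1\le p<d}D_p. \tag{3}$$

Superlinear growth requires both unstable fits and the demand for stabilizability. If all $A_i$ are Schur, the constants $T_p=\sum_l\operatorname{tr}A_l^p$ give $\Lambda\le n(k-1)$, by the positivity argument in Appendix A.1. If stabilizability is dropped, the model
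$$v_l^+=A_lv_l+\ell_lB_l(u-u_l),\qquad \ell^+=\ell,\qquad \textstyle\sum_l\ell_l=1,$$
with readout $x=\sum_l(v_l+\ell_lx_l)$, matches all goals in dimension $nk+k-1$.

**Corollary 4 (Independent fit errors).** *Let Assumption 2 hold, with fixed holding inputs and $d\ge2$. Suppose each $A_i$ has a simple eigenvalue $\lambda_i\in[\rho_-,\rho_+]\subset(1,\infty)$ and all other eigenvalues in $\overline{\mathbb D}$. If the $\lambda_i$ are independent with densities at most $1/\epsilon$, then with probability at least $1-\delta$,*
$$\frac{\delta\epsilon(d-1)}{2k}\,\rho_-^{\,d-2}\le N^*\le\frac{2n\rho_+^{\,d}}{\rho_+-1}+(11n+20)k .$$

We always have $\binom{d+m}{m}\ge k$, and for inputs in general position $d$ is the least such integer. In that case $\log N^*=\Theta(k^{1/m})$ with probability tending to one, for fixed $n,m,\epsilon,\rho_\pm$.

## 5 When Is the Dimension Linear in the Number of Goals?

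A designer could smooth the fits across goals before matching them. We now determine when this succeeds for one input and one unstable mode.

**Assumption 5 (Branch with one unstable mode).** We have $m=1$ and distinct equilibrium states $x(u)$ for $u\in[-1,1]$. Their Jacobians $(A_f(u),B_f(u))$ are stabilizable. The matrix $A_f(u)$ is invertible and $C^1$ in $u$. It has a simple eigenvalue $\lambda(u)>1$, and its other eigenvalues lie in $\mathbb D$.

For a set of $k$ goals on the branch, minimize $N^*$ over all fits within $\epsilon$ of the true Jacobians in spectral norm. Let $N^*(k,\epsilon)$ be the largest of these minima over all such sets.

Define the *polar plot* and the Chebyshev coefficients of the powers of $\lambda$ by
$$\Gamma=\{\lambda(\cos\theta)e^{\mathrm i\theta}:0\le\theta\le2\pi\},\qquad a_{p,q}=\frac1{2\pi}\int_0^{2\pi}\lambda(\cos\theta)^pe^{\mathrm iq\theta}\,d\theta .$$
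Let $\mathcal R$ be the open ring between the unit circle and $\Gamma$.

**Theorem 6 (Linear or exponential growth).** *Under Assumption 5, the following are equivalent.*

*(a) The function $s/|s|$ on $\Gamma$ extends continuously to a holomorphic function $\beta$ on $\mathcal R$ with $|\beta|\le1$.*

*(b) There is $C$ such that $|a_{p,p+j}|\le Cp/j$ for all $p,j\ge1$.*

*(c) There is $C$ such that $N^*(k,\epsilon)\le(11n+20)k+C\epsilon^{-3}$ for all $k\ge2$ and $0<\epsilon\le1$.*

*(d) For every $\epsilon>0$, $\liminf_{k\to\infty}k^{-1}\log N^*(k,\epsilon)=0$.*

*If they hold, then (b) holds with $C=1$, $\lambda$ is real analytic, and $N^*(k,0)=O(k^3)$. If they fail, there are $\epsilon,c>0$ with $N^*(k,\epsilon)\ge e^{ck}$ for all large $k$.*

One violated inequality $|a_{p,p+j}|\le p/j$ therefore proves exponential growth, and sufficiently small changes to the fits cannot remove it. The same conclusion holds whenever $\lambda$ is smooth but not analytic. The proof is in Appendix B.

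## 6 Examples

**Alternating multipliers.** Let $n=m=1$, $u_i=i$, and $B_i=1$, with $A_i$ alternating between $2$ and $3$. The finite difference of order $k-1$ annihilates polynomials of degree at most $k-2$. It gives $D_{k-2}\ge(3^{k-2}-2^{k-2})/2$, so $N^*>2.3\times10^6$ at $k=16$. For multipliers $1/2$ and $1/3$, constant approximants in (3) give $\Lambda\le1/2$, so $N^*\le496$.

**Inverted pendulum.** Consider $\ddot\vartheta=\sin\vartheta-au$, with $0<a<1$, under zero-order hold with period $h$. The goals are the tilts $\vartheta=\arcsin(au)$ at rest. Assumption 5 holds with
$$\lambda(u)=\exp\bigl(h(1-a^2u^2)^{1/4}\bigr).$$

**Proposition 7 (Critical sampling period).** *Let*
$$h_c(a)=\max_{t>0}\frac{t}{(1+a^2\sinh^2t)^{1/4}} .$$
*For every sufficiently small $\epsilon>0$, we have $N^*(k,\epsilon)=\Theta(k)$ if $h\le h_c(a)$, and $N^*(k,\epsilon)=e^{\Theta(k)}$ if $h>h_c(a)$.*

For tilts up to $60^\circ$, $h_c\approx1.10$ in units of the pendulum's time constant. In particular, analyticity does not imply linear growth. The proof is in Appendix C.

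## 7 Conclusion and Limitations

A bilinear Koopman model can be matched and certified at any finite set of nondegenerate goals. Up to a linear term, its least dimension is the number of stable modes needed to make the traces of powers polynomial in the holding input. That number can be exponential.

The lower bounds concern models that match some fit exactly. They do not cover models with additional controllable unstable modes. They are also weak when there are few goals: $\Lambda=0$ for affinely independent holding inputs. The construction guarantees neither good conditioning nor accurate prediction away from the goals. Theorem 6 is proved only for one input and one unstable mode.

## References

- A. Abuduweili and C. Liu. Making Koopman control guarantees hold on robots. arXiv:2611.20402, 2026.
- M. Boyle and D. Handelman. The spectra of nonnegative matrices via symbolic dynamics. *Annals of Mathematics*, 133, 1991.
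- D. Bruder, X. Fu, and R. Vasudevan. Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics. *IEEE Robotics and Automation Letters*, 6, 2021.
- S. Gilboa and R. Peled. Chebyshev-type quadratures for doubling weights. *Constructive Approximation*, 45, 2017.
- G. Higman. The units of group-rings. *Proceedings of the London Mathematical Society*, 46, 1940.
- D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the AMS*, 367, 2015.
- N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.
- K. H. Kim, N. Ormes, and F. Roush. The spectra of nonnegative integer matrices via formal power series. *Journal of the AMS*, 13, 2000.
- M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93, 2018.
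- B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.
- R. Salem. *Algebraic Numbers and Fourier Analysis*. Heath, 1963.
- X. Shang, M. Haseli, J. Cortés, and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.
- J. Wang and W. J. Rugh. Parameterized linear systems and linearization families for nonlinear systems. *IEEE Transactions on Circuits and Systems*, 34, 1987.
- J. Wermer. The hull of a curve in $\mathbb C^n$. *Annals of Mathematics*, 68, 1958.

## Appendix A: Proofs of the Dimension Bounds

### A.1 Lower Bounds

*Proof of the lower bound in Theorem 3.* For a certifiable model, take $T_p(u)=\operatorname{tr}A(u)^p$. Then $T_p(u_i)-\operatorname{tr}A_i^p=\sum_\mu\mu^p$, summed over the transverse eigenvalues at goal $i$. The Poisson kernel at $\mu\in\mathbb D$ is a probability measure on the circle whose $p$-th moment is $\mu^p$ for $p\ge0$. Summing these kernels gives a positive measure of mass $N-n$. Its Toeplitz matrix is positive semidefinite, so (2) holds with $L=N-n$. ∎

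*Proof of Corollary 4.* The upper bound follows from Theorem 3, (3), and $D_p\le n\rho_+^p$.

By minimality of $d$, some nonzero $\kappa\in\mathbb R^k$ satisfies $\sum_i\kappa_iT(u_i)=0$ whenever $\deg T\le d-1$. Normalize it so that $\kappa_{i_0}=1=\max_i|\kappa_i|$. In a certifiable model, $|\operatorname{tr}A(u_i)^{d-1}-\lambda_i^{d-1}|\le N$. Hence
$$kN^*\ge\Bigl|\sum_i\kappa_i\lambda_i^{d-1}\Bigr| .$$
Conditioned on $\lambda_i$ for $i\ne i_0$, this sum has density at most $1/(\epsilon(d-1)\rho_-^{d-2})$. Its modulus is therefore below $\delta\epsilon(d-1)\rho_-^{d-2}/2$ with probability at most $\delta$. ∎

The upper bound in Theorem 3 takes three steps. We choose transverse eigenvalues, realize them in an affine matrix, and then attach the equilibria and input matrices.

### A.2 Choosing the Transverse Eigenvalues

**Lemma 8 (Prescribed power sums).** *Let $\operatorname{Toep}(L_0,\sigma_1,\dots,\sigma_d)\succeq0$ be real, and let $L>L_0+6\pi d$ be an integer. There is a multiset $\mu_1,\dots,\mu_L\in\mathbb D$, closed under conjugation, with $\sum_j\mu_j^p=\sigma_p$ for $1\le p\le d$.*

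*Proof.* Choose $L_1\in(L_0,L-6\pi d)$. For $r<1$ close to $1$, the matrix $\operatorname{Toep}(L_1,r^{-1}\sigma_1,\dots,r^{-d}\sigma_d)$ is positive definite. By the Carathéodory–Toeplitz theorem, its first row consists of the moments of a positive measure on the circle. Symmetrize this measure and add uniform measure of mass $L-L_1$. We obtain an even measure $\nu$ of mass $L$, with moments $r^{-p}\sigma_p$, such that $\nu\ge b\,d\theta$ for some $b>3d$. View $\nu$ on $[-\pi,\pi]$, splitting any endpoint atom equally.

Let $\mathcal G$ be the compact convex set of even real trigonometric polynomials $g$ with degree at most $2d$, mean zero, and $|g|\le3d$. Put $\nu_g=\nu+g\,d\theta$ and $F_g(\theta)=\nu_g([-\pi,\theta])$. Define
$$\theta_j=\inf\{\theta:F_g(\theta)\ge j-\tfrac12\},\qquad j=1,\dots,L.$$
Since $\nu_g\ge(b-3d)\,d\theta$, these points are symmetric about zero and depend continuously on $g$. The function
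$$\Delta_g(\theta)=F_g(\theta)-\#\{j:\theta_j\le\theta\}$$
has modulus at most $1/2$. Its distributional derivative on the circle is $\nu_g-\sum_j\delta_{\theta_j}$.

Let $V$ be de la Vallée Poussin smoothing. It preserves parity and all Fourier coefficients of order at most $d$, produces polynomials of degree at most $2d$, and has norm at most $3$ on $L^\infty$. Bernstein's inequality gives $|(V\Delta_g)'|\le3d$. Thus $g\mapsto(V\Delta_g)'$ maps $\mathcal G$ continuously into itself, and Brouwer's theorem gives a fixed point.

At that point, $g\,d\theta$ and $\nu+g\,d\theta-\sum_j\delta_{\theta_j}$ have the same moments through order $d$. So do $\nu$ and $\sum_j\delta_{\theta_j}$. Take $\mu_j=re^{\mathrm i\theta_j}$. ∎

### A.3 Realizing the Eigenvalues in an Affine Matrix

Call a family of scalar or matrix polynomials $M_i(w)$, $i=1,\dots,k$, *admissible* if, for each $p$, its coefficients of $w^p$ are the values at $u_i$ of one polynomial of degree at most $p$. This condition is automatic for $p\ge d$.

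**Lemma 9 (Affine realization).** *Let $q_i$ be real polynomials of degree at most $L$ with $q_i(0)=1$, and suppose that $q_i(w)\det(I-wA_i)$ is admissible. There are a real matrix $F(u)$, affine in $u$ and of size at most $L+11nk$, and constant matrices $Y_i,S_l$ such that:*

1. *$F(u_i)Y_i=Y_iA_i$ and $S_lY_i=\delta_{li}I_n$;*
2. *$S_lF(u)$ does not depend on $u$;*
3. *$\det(I-wF(u_i))=q_i(w)\det(I-wA_i)$.*

*Proof.* **An admissible recurrence.** Over $\mathbb R[w]/(w^{d+1})$, the matrix
$$X_i=\operatorname{diag}(\det(I-wA_i),1,\dots,1)\,(I-wA_i)^{-1}$$
has determinant one and constant term $I$. Its leading principal minors are units, so it factors into a lower unitriangular, a diagonal, and an upper unitriangular matrix.

Let $b_j$ be the product of the first $j$ entries of the diagonal factor, so that $b_n=1$. That factor equals
$$\operatorname{diag}(b_1,b_1^{-1},b_3,b_3^{-1},\dots)\operatorname{diag}(1,b_2,b_2^{-1},b_4,\dots).$$
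Expand each $2\times2$ block by Whitehead's identity,
$$\begin{bmatrix}b&0\\0&b^{-1}\end{bmatrix}=\begin{bmatrix}1&0\\b^{-1}-1&1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\b-1&1\end{bmatrix}\begin{bmatrix}1&-b^{-1}\\0&1\end{bmatrix}.$$
Now $X_i$ is a product of unitriangular matrices, at most eight of which are nonconstant. Lift their off-diagonal entries to polynomials of degree at most $d$. The product $G_i(w)$ has determinant one and degree at most $8d$, and it reduces to $X_i$. Set
$$M_i(w)=\operatorname{diag}(q_i(w),1,\dots,1)\,G_i(w)\,(I-wA_i).$$
Modulo $w^{d+1}$, this equals $\operatorname{diag}(q_i\det(I-wA_i),1,\dots,1)$. Hence $M_i$ is admissible and $M_i(0)=I$. Also, $\det M_i=q_i\det(I-wA_i)$. Row $a$ has degree at most $d_a$, where $d_1=L+8d+1$ and $d_a=8d+1$ for $a>1$.

**Linearization.** Let $u^\alpha$, $\alpha\in\mathcal B$, be the standard monomials of the ideal of $\{u_1,\dots,u_k\}$ for a graded monomial order. There are $k$ of them, and they are closed under division. Those of degree at most $p$ span the restrictions to the $u_i$ of all polynomials of degree at most $p$. Admissibility therefore gives
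$$I-M_i(w)=\sum_{\alpha\in\mathcal B}\sum_{p\ge0}u_i^\alpha w^{|\alpha|+p}H_{\alpha,p},$$
where $H_{0,0}=0$ and row $a$ of $H_{\alpha,p}$ vanishes for $p>d_a$.

For each $\alpha\ne0$, fix a factorization $u^\alpha=u^{(j)}u^{\alpha'}$ with $\alpha'\in\mathcal B$. Choose a linear form $\varphi$ that separates the $u_i$. Define a filter with input $y\in\mathbb R^n$, writing $f_0=g_1=y$:
$$\begin{aligned}
f_\alpha^+&=u^{(j)}f_{\alpha'}&&(\alpha\ne0),\\
g_{l+1}^+&=\varphi(u-u_l)\,g_l&&(1\le l<k),\\
e_{a,p}^+&=e_{a,p+1}+\textstyle\sum_\alpha(H_{\alpha,p}f_\alpha)_a&&(1\le p\le d_a,\ \ e_{a,d_a+1}=0).
\end{aligned}$$
Its output is $\hat y_a=e_{a,1}+\sum_{\alpha\ne0}(H_{\alpha,0}f_\alpha)_a$.

At $u=u_i$, the state matrix is nilpotent and the transfer function is $I-M_i(w)$, with $w$ the unit delay. The output is a constant linear function of the state. Closing the loop by $y=\hat y$ therefore gives a state matrix $F^0(u)$ that is affine in $u$. The determinant formula for feedback gives $\det(I-wF^0(u_i))=\det M_i(w)$.

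**Invariant subspaces.** Drive the filter at $u=u_i$ with $y_t=A_i^tx$, $t\in\mathbb Z$. Its state is $Y_i^0y_t$ for a fixed matrix $Y_i^0$. Since $(I-wA_i)y=0$, we have $\hat y=y$. This is therefore a closed-loop trajectory, and $F^0(u_i)Y_i^0=Y_i^0A_i$. Along it,
$$g_j=\Bigl(\prod_{l<j}\varphi(u_i-u_l)\Bigr)A_i^{1-j}y_t .$$
The coefficient is zero for $j>i$ and invertible for $j=i$. Hence $[Y_1^0\ \cdots\ Y_k^0]$ has full column rank, and there are matrices $S_l^0$ with $S_l^0Y_i^0=\delta_{li}I$.

Finally, append states $v_l^+=A_lS_l^0v^0$ for $l=1,\dots,k$, where $v^0$ is the state constructed so far. Let $S_l$ read $v_l$, and extend $Y_i^0$ by the blocks $\delta_{li}I$. This adds only zero eigenvalues and gives properties 1–3. The total size is
$$2n(k-1)+L+n(8d+1)+nk\le L+11nk. \qquad∎$$

### A.4 Attaching the Goals

*Proof of the upper bound in Theorem 3.* Let $L=\lfloor\Lambda+6\pi d\rfloor+1\le\Lambda+19k$. Choose a solution of (2) with value less than $L-6\pi d$. Apply Lemma 8 at each goal and put $q_i(w)=\prod_j(1-\mu_{ij}w)$. Then
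$$q_i(w)\det(I-wA_i)\equiv\exp\Bigl(-\sum_{p=1}^dT_p(u_i)w^p/p\Bigr)\pmod{w^{d+1}}.$$
This family is admissible, so Lemma 9 applies. By properties 1 and 3, $F(u_i)$ induces a Schur map $\bar F_i$ modulo $\operatorname{range}Y_i$.

**The model.** Add a label $\ell\in\mathbb R^k$, restricted to the hyperplane $\mathbf 1^{\mathsf T}\ell=1$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $E(u)$ have columns $Y_lB_l(u-u_l)$, and let $W(u)$ have rows $(u-u_l)^{\mathsf T}B_l^{\mathsf T}S_l$. For $\eta>0$, define
$$v^+=F(u)v+E(u)\ell,\qquad \ell^+=\ell-\eta\,\Pi\,W(u)(I-F(u))v. \tag{4}$$
These dynamics are affine in $u$ by property 2. Property 1 gives
$$W(u_i)Y_i=0,\qquad W(u_i)E(u_i)=\operatorname{diag}_l\|B_l(u_i-u_l)\|^2=:Z_i .$$

Take $z_i=(0,\mathbf e_i)$ and $J_i=[Y_i;0]$, where $\mathbf e_i$ is the $i$-th coordinate vector. Substitution in (4) verifies all three equations in (1).

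The affine readout $x=\sum_l(S_lv+\ell_lx_l)$ sends $z_i$ to $x_i$, and its linear part is a left inverse of each $J_i$. Choose affine latent coordinates whose first $n$ entries are this readout. Since the $x_i$ are distinct, Hermite interpolation gives an encoder $[x;\Psi(x)]$ with the required values and Jacobians.

**Transverse stability.** Modulo $\operatorname{range}J_i$, the state matrix at $u_i$ is
$$\begin{bmatrix}\bar F_i&\bar E_i\\-\eta\,\Pi\bar W_i(I-\bar F_i)&I\end{bmatrix},$$
where bars denote induced maps and the second block acts on $\mathbf 1^\perp$. As $\eta\to0$, all but $k-1$ eigenvalues tend to those of $\bar F_i$. The remaining ones solve
$$\det\bigl[(s-1)I+\eta\,\Pi\bar W_i(I-\bar F_i)(sI-\bar F_i)^{-1}\bar E_i\bigr]=0 .$$
Substitute $s=1-\eta\zeta$ and divide the matrix by $\eta$. By Hurwitz's theorem, the $k-1$ values of $\zeta$ converge to the eigenvalues of $\Pi Z_i$ on $\mathbf 1^\perp$.

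By Assumption 2, the kernel of $Z_i\succeq0$ is spanned by $\mathbf e_i\notin\mathbf 1^\perp$. These limiting eigenvalues are therefore positive. For small $\eta$, every transverse eigenvalue at every goal lies in $\mathbb D$. The dimension is at most $L+11nk+k-1\le\Lambda+(11n+20)k$. ∎

## Appendix B: Proof of the Dichotomy

### B.1 From Extension to Linear Growth

With $s=\lambda(\cos\theta)e^{\mathrm i\theta}$, integration by parts gives
$$a_{p,p+j}=-\frac pj\cdot\frac1{2\pi\mathrm i}\oint_\Gamma(s/|s|)^js^{p-1}\,ds. \tag{5}$$

**(a) implies (b).** Replace $s/|s|$ by $\beta$, move the contour to $|s|=r$, and let $r\downarrow1$. This gives (b) with $C=1$.

**(b) implies (c).** Since $\lambda$ is $C^1$, Parseval's identity and Cauchy–Schwarz give $\sum_{q>Q}|a_{p,q}|\le C_1^pQ^{-1/2}$ for some $C_1\ge2$. Take $Q=\lceil C_1^{2p}\rceil$ and use (b) for $p<q\le Q$. Then $\sum_{q>p}|a_{p,q}|=O(p^2)$. Thus $\lambda^p$, and hence $\operatorname{tr}A_f^p$, is uniformly within $O(p^2)$ of a polynomial of degree at most $p$.

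For $0<t\le1$, the fits $(tA_f(u_i),B_f(u_i))$ satisfy Assumption 2. They have $D_p=O(t^pp^2)$, uniformly over goal sets. Take $1-t$ to be a small constant multiple of $\epsilon$, and apply (3) and Theorem 3 to obtain (c). Taking $t=1$ gives $N^*(k,0)=O(k^3)$.

The implication from (c) to (d) is immediate.

### B.2 A Continuation Lemma

**Lemma 10 (Continuation from finitely many moments).** *Let $G\supset\overline{\mathbb D}$ be a Jordan domain with analytic boundary. Let $\beta_k\to\beta$ be holomorphic on a fixed neighborhood of $\partial G$, with $|\beta_k|\le1$. Suppose that $P=P_k\to\infty$ and*
$$\max_{1\le p,j\le P}\Bigl|\oint_{\partial G}\beta_k^js^{p-1}\,ds\Bigr|\le e^{o(P)} .$$
*Then $\beta$ continues holomorphically from $\partial G$ to $G\setminus\overline{\mathbb D}$, with $|\beta|\le1$.*

*Proof.* Cauchy integrals on two fixed contours, one on each side of $\partial G$, give $\beta_k^j=f_j^++f_j^-$ near $\partial G$. Here $f_j^+$ is holomorphic near $\overline G$. The function $f_j^-$ is holomorphic on a fixed simply connected neighborhood $U\subset\{|s|>1\}\cup\{\infty\}$ of the complement of $G$ in the sphere, and it vanishes at infinity. Both are bounded independently of $j$ and $k$.

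The integrals in the hypothesis are $2\pi\mathrm i$ times the coefficients of $s^{-p}$ in $f_j^-$. The sum $r_j$ of the first $P$ terms is therefore bounded by $e^{o(P)}$ on $|s|\ge1$. The difference $f_j^--r_j$ vanishes to order greater than $P$ at infinity. By the Schwarz lemma on $U$, it is $O(e^{-cP})$ on each compact subset of $U$, for some $c>0$ depending on that subset.

Put $h_j=f_j^++r_j$. Uniformly for $j\le P$, we have $|h_j|\le e^{o(P)}$ on $\overline G\setminus\mathbb D$, and $h_j=\beta_k^j+O(e^{-cP})$ near $\partial G$. Hence $h_{2j}-h_j^2$ is $O(e^{-cP})$ on $\partial G$ and at most $e^{o(P)}$ on the unit circle. By the two-constants theorem, it tends to zero on compact subsets of the ring, uniformly for $j\le P/2$.

Fix such a compact set and $\tau>0$. Take $k$ large enough that $|h_{2j}-h_j^2|\le\tau$ on it. At any point of the set, put $y_j=|h_j|-\tau$. If $y_j\ge1$, then
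$$y_{2j}\ge(y_j+\tau)^2-2\tau\ge y_j^2 .$$
Thus $y_1\ge1+\tau$ would give $|h_j|\ge(1+\tau)^{P/2}$ for the power of two $j\in(P/2,P]$. This contradicts $|h_j|\le e^{o(P)}$ for large $k$.

It follows that $|h_1|\le1+o(1)$ uniformly on compact subsets of the ring. Since $h_1\to\beta$ near $\partial G$, Vitali's theorem gives the continuation. ∎

### B.3 From Subexponential Growth to Extension

We use the following form of Cartan's minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11, with $\eta=1/32$). If $g$ is holomorphic and $|g|\le M$ on $|z|\le R$, with $g(0)\ne0$, then on some circle about $0$ of radius in $[R/12,R/6]$,
$$|g|\ge|g(0)|\,(|g(0)|/M)^7. \tag{6}$$
By Jensen's formula, that circle encloses at most $\log(M/|g(0)|)/\log6$ zeros.

*Proof that (d) implies (a).* By (d), along some sequence $k\to\infty$ there are certifiable models of dimension $N=e^{o(k)}$, with fit errors tending to zero, at the goals $u=\cos(\pi l/(k-1))$, $0\le l<k$. Choose integers $P\to\infty$ with $P=o(k)$ and $\log N=o(P)$.

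Call the multiples of $\pi/(k-1)$ *nodes*. The trigonometric polynomial $t_p(\theta)=\operatorname{tr}A(\cos\theta)^p$ has degree at most $p$. For large $k$, at every node,
$$|t_p-\hat\lambda^p|\le N\quad(p\ge1),\qquad \hat\lambda=\lambda(\cos\theta)+o(1), \tag{7}$$
where $\hat\lambda$ is the real unstable eigenvalue of the fit and the error is uniform.

**Step 1: local bounds.** Fix a real $\theta_0$. Put $\gamma=\log\lambda(\cos\theta_0)$, $\tau=\min(\gamma,1)/100$, and $g_p=e^{-\gamma p}t_p$. On a fixed arc $I$ centered at $\theta_0$, we have $|\log\hat\lambda-\gamma|\le\tau/8$ for large $k$. Consider
$$g_P,\qquad e^{\gamma P}(g_{2P}-g_P^2),\qquad e^{\gamma P}(g_{p+1}g_P-g_pg_{P+1})\quad(P\le p<2P). \tag{8}$$
These have degree at most $3P$. The leading terms from (7) cancel in both differences. Thus all the functions in (8) are bounded by $e^{\tau P/2}$ at nodes in $I$, and by $e^{CP}$ at all nodes.

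Multiply each by $\cos^{2KP}((\theta-\theta_0)/2)$, with $K$ a large fixed integer. The product is bounded by $e^{\tau P/2}$ at all nodes and has degree at most $(K+3)P=o(k)$. Bernstein's inequality bounds it by $2e^{\tau P/2}$ on the real line. It is therefore bounded by $2e^{\tau P/2+(K+3)P|\operatorname{Im}\theta|}$ in the plane. Dividing by the cosine factor shows that the functions in (8) are bounded by $e^{\tau P}$ on a fixed complex disc $|\theta-\theta_0|\le2R$.

**Step 2: $t_P$ has no zeros near the real axis.** At the node $\theta_1$ nearest to $\theta_0$, we have $|g_P|\ge e^{-\tau P}$. Apply (6) on $|\theta-\theta_1|\le R$. It gives a circle of radius at least $R/12$ on which $|g_P|\ge e^{-15\tau P}$, and this circle encloses fewer than $P$ zeros.

On the circle, put $\phi=g_{P+1}/g_P$. Step 1 gives $|g_{p+1}-\phi g_p|\le e^{(16\tau-\gamma)P}$ for $P\le p<2P$. Iterate this estimate, use the bound on $g_{2P}-g_P^2$, and divide by $g_P$:
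$$\begin{aligned}
|g_P-\phi^P|&\le(P+1)e^{(31\tau-\gamma)P}\max(1,|\phi|^P)\\
&\le(P+1)e^{(46\tau-\gamma)P}\max(|g_P|,|\phi|^P).
\end{aligned}$$
Hence $\phi^P/g_P\to1$ uniformly on the circle. The winding number of $g_P$ is therefore a multiple of $P$. It lies in $[0,P)$, so it is zero. By compactness, $t_P$ has no zeros in a fixed strip $|\operatorname{Im}\theta|\le b$ for large $k$.

**Step 3: analytic approximants.** Let $\lambda_k=t_P^{1/P}$ on this strip, taking the branch that is positive on the real axis. These functions are periodic. They are uniformly bounded, because Bernstein's inequality gives $|t_P|\le e^{CP}$ on the strip. By (7) and Montel's theorem, they converge inside the strip to a holomorphic extension of $\lambda(\cos\theta)$. This extension is even and periodic, so $\lambda$ is analytic on $[-1,1]$.

At a node, both $\lambda_k$ and $\hat\lambda$ exceed one. For $p\le P$ we therefore have
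$$|\lambda_k^p-\hat\lambda^p|\le|\lambda_k^P-\hat\lambda^P|\le N,\qquad |\lambda_k^p-t_p|\le2N .$$
For $1\le p,j\le P$, the discrete Fourier coefficient of $t_p$ at frequency $p+j$, taken over the $2(k-1)$ nodes in a period, is zero. That of $\lambda_k^p$ differs from its ordinary Fourier coefficient by $O(C^Pe^{-bk})=o(1)$, by analyticity in the strip. Thus the ordinary coefficient has modulus at most $3N$.

**Step 4: continuation.** Write $\xi=e^{\mathrm i\theta}$ and $s_k(\xi)=\xi\lambda_k(\theta)$. These functions converge on an annulus to a holomorphic function $s(\xi)$. On the unit circle, $s$ is an orientation-preserving bijection onto $\Gamma$ with nonzero derivative. It is therefore injective on a thinner annulus, whose inner half it maps inside $\Gamma$. For large $k$, the inverses $\beta_k=s_k^{-1}$ exist on a fixed neighborhood of $\Gamma$ and converge to $\beta=s^{-1}$.

Let $\partial G=r\Gamma$, with $r<1$ close to $1$. Near $\partial G$, we have $|\beta_k|<1$ for large $k$. Apply the identity (5) to $\lambda_k$ and move its contour to $\partial G$. Step 3 gives
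$$\Bigl|\frac1{2\pi}\oint_{\partial G}\beta_k^js^{p-1}\,ds\Bigr|\le3NP=e^{o(P)},\qquad1\le p,j\le P .$$
Lemma 10 continues $\beta$ to all of $\mathcal R$ with $|\beta|\le1$. On $\Gamma$ it equals $s/|s|$, which proves (a). The final assertion of Theorem 6 is the negation of (d). ∎

## Appendix C: Proof of the Critical Sampling Period

*Proof of Proposition 7.* Put $\psi(t)=h(1+a^2\sinh^2t)^{1/4}-t$. Then $\psi(t)\to\infty$ as $t\to\infty$, and $h\le h_c(a)$ exactly when $\min_{t\ge0}\psi(t)\le0$. The map $s(\xi)=\xi\lambda((\xi+\xi^{-1})/2)$ satisfies $s(\mathrm ie^{-t})=\mathrm ie^{\psi(t)}$.

**Necessity.** Suppose that condition (a) of Theorem 6 holds. By boundary uniqueness, $\beta=s^{-1}$ near $\Gamma$. Real analyticity then gives $\beta(\mathrm iy)=\mathrm ib(y)$ for $1<y\le e^h$, with $b$ real and $|b|\le1$. The identity
$$\log y=\psi(-\log b(y))$$
holds near $y=e^h$ and persists while $b>0$. Since $\psi\to\infty$, the function $b$ cannot reach zero. Letting $y\downarrow1$ gives $\min\psi\le0$.

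For $h>h_c$, Theorem 6 therefore gives an exponential lower bound. Theorem 3 and (3) give an exponential upper bound.

**Sufficiency.** Suppose that $\psi(t_*)\le0$, and put $\omega_*=(1+a^2\sinh^2t_*)^{1/4}>1$. Use the variable $\omega=(1-a^2u^2)^{1/4}$, so that
$$\omega^4=1-\tfrac14a^2(\xi^2+2+\xi^{-2}),\qquad s=\xi e^{h\omega}.$$
Let $H=\{|\omega|<\omega_*,\ \operatorname{Re}\omega>0\}$, and remove the slit $[(1-a^2)^{1/4},1]$. On the resulting ring, the solution $\xi^2$ of modulus less than one is holomorphic and nonzero. Thus $\xi$ and $s$ are holomorphic on its double cover. The contour in (5), with integrand $\xi^js^{p-1}ds$, goes twice around the slit. Move it to $\partial H$, traversed twice.

On the imaginary axis, $|s|=|\xi|\le1$. As a function of $\omega^4$, the quantity $-\log|\xi^2|$ is the Green function of the complement of $[1-a^2,1]$. It equals a constant plus $\int\log|\omega^4-t|\,d\mu(t)$, where $\mu$ is a probability measure on that positive interval. On $|\omega|=\omega_*$, it is therefore smallest at $\omega=\omega_*$, where $|\xi|=e^{-t_*}$. So on the semicircle,
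$$|s|\le e^{-t_*+h\omega_*}=e^{\psi(t_*)}\le1 .$$
The image of $\partial H$ under $s$ has finite length, since its only singularities are square-root branch points. Hence (5) gives $|a_{p,p+j}|\le Cp/j$, and Theorem 6 gives $N^*(k,\epsilon)=O(k)$.

**The linear lower bound.** For small $\epsilon$, the matrices $I-A(u_i)$ of a certifiable model are invertible. The angle coordinate of $(I-A(u))^{-1}(Bu+c)$ is a ratio $p(u)/q(u)$ of polynomials of degree at most $N$, with $q(u_i)\ne0$. By (1), it equals $\arcsin(au)$ at all $k$ holding inputs.

At most $N$ of the $k-1$ gaps between these inputs contain a zero of $q$. Rolle's theorem on the other gaps gives at least $k-1-N$ zeros of
$$(p'q-pq')^2(1-a^2u^2)-a^2q^4 .$$
This polynomial has degree at most $4N$. It is nonzero because $1-a^2u^2$ is not the square of a rational function. Hence $N\ge(k-1)/5$. ∎
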